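# SENSITIVITY IN MINIMAX CONTROL OF AN ELLIPTIC BILATERAL PROBLEM: THE CRITICAL DIMENSION IS FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimax control of a semilinear elliptic variational inequality in $\mathbb R^n$. The two obstacles are separated and have bounded images under the elliptic operator, and the cost is the maximum of a function of position and state. If $n\le4$, then at almost every point of a Lipschitz arc of controls the state is differentiable in the sup norm and the cost obeys the chain rule. For additive controls with values in a compact interval, it follows that the cost is constant on every Lipschitz arc consisting of limits of local minimisers. All three statements fail in every dimension $n\ge5$, already for the Laplacian, constant obstacles and a segment of bounded controls. In those dimensions the two statements about the cost are restored if the obstacles and the function being maximised have Hölder smoothness of order above $n-2$, but by no order below $n-2$. For every $n\ge2$, the cost can lack a directional derivative even when the target is smooth.

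## 1. Introduction

Let a control $u$ determine a state $y$ and a reaction $\xi$ through the bilateral problem

$$
\begin{cases}
y\in H^2(\Omega)\cap H_0^1(\Omega),\quad \varphi\le y\le\psi,\\
Ay=f(x,y,u)+\xi,\\
\xi\ge0\ \text{ a.e. on }\{y<\psi\},\qquad \xi\le0\ \text{ a.e. on }\{y>\varphi\},
\end{cases}\tag{1.1}
$$

and let its cost be

$$J(u)=\max_{x\in\overline\Omega}L(x,y(x)).\tag{1.2}$$

The guiding example is a membrane held between two obstacles, with $L=|y-y_d(x)|^2$.

Chen [2] introduced the problem of minimising such a cost, following the work of Yong [18] on equations. He proves that the state depends continuously on the control, and he derives a Pontryagin principle. In that derivation the state is differentiated only after (1.1) has been penalised, and the cost only after the maximum has been replaced by an $L^r$ norm. We ask how much of this calculus holds for the original problem, and how selective a necessary condition that is stable under limits can be.

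Each of the two nonsmooth ingredients is well understood separately. The maximum is directionally differentiable on $C(\overline\Omega)$. The solution of an obstacle problem is directionally differentiable in $H_0^1(\Omega)$ by Mignot [12], and Christof and Wachsmuth [3, 4] have proved Newton differentiability in Lebesgue and energy norms. For $n\ge2$, however, a maximum can be attained on a set of zero capacity, which the energy norm does not see. Neitzel and Wachsmuth [13, Lemma 2.10] obtain uniform convergence of difference quotients away from the contact set. Our concern is what happens on that set.

We make the following assumptions.

(H₁) $\Omega\subset\mathbb R^n$ is a bounded domain of class $C^{1,1}$, and $\mathscr U$ is the set of measurable maps from $\Omega$ into a Polish space $U$.

(H₂) $A=-\sum D_j(a_{ij}D_i)$ is uniformly elliptic, with $a_{ij}=a_{ji}\in C^1(\overline\Omega)$.

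(H₃) $f$ is measurable in $x$, both $f$ and $f_y$ are continuous in $(y,u)$, and $-K\le f_y\le0$ and $|f(x,0,u)|\le K$ for a constant $K$.

(H₄) $L$ and $L_y$ are continuous on $\overline\Omega\times\mathbb R$.

(H₅) $\varphi,\psi\in W^{2,q}(\Omega)$ for all finite $q$, and $\varphi\le0\le\psi$ on $\partial\Omega$. Moreover, $\varphi<\psi$ on $\overline\Omega$ and $A\varphi,A\psi\in L^\infty(\Omega)$.

Compared with [2], we have added the last sentence of (H₅) and taken $L$ continuous and independent of $u$. Assumptions (H₁)–(H₅) hold throughout. We sometimes use one more.

(H₆) $n\ge5$, and $L,\varphi,\psi$ are locally of class $C^{n-2,\gamma}$ for some $\gamma\in(0,1)$.

Fix a finite $p>n$ with $p\ge2$, and put $\mathbf K=\{z\in H_0^1(\Omega)\mid\varphi\le z\le\psi\}$.

DEFINITION 1.1. A family $(u_t)_{0\le t\le1}\subset\mathscr U$ is a *Lipschitz arc* if, for some $C$,

$$\|f(\cdot,z,u_s)-f(\cdot,z,u_t)\|_{L^p}\le C|s-t|\qquad\forall z\in\mathbf K,\ s,t\in[0,1].$$

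A *peak point* of a state is a point where the maximum in (1.2) is attained.

For $f=f_0(x,y)+u$, a Lipschitz arc is simply a Lipschitz curve of controls in $L^p(\Omega)$.

In Section 3 we prove that, for $n\le4$, the state is differentiable in $C(\overline\Omega)$ almost everywhere along each Lipschitz arc. We also prove an almost everywhere chain rule for $J$ when $n\le4$ or (H₆) holds. In Section 4 we construct, for every $n\ge5$, a segment of controls along which the state has no one-sided derivative in $C(\overline\Omega)$ at any point. Along this segment the chain rule fails everywhere for a target in $C^{n-3,\gamma}$. Section 5 draws the consequence for necessary conditions.

The closest results we know concern generic regularity of free boundaries. Figalli, Ros-Oton and Serra [6] show that, in a uniformly monotone family of solutions of $\Delta v=\chi_{\{v>0\}}$ with $n\le4$, almost every free boundary is smooth. The preprint [7] treats dimension six. These results use a smooth, nondegenerate right-hand side. Ours is only bounded and measurable and need not be monotone in $t$, and in this setting the restriction $n\le4$ is sharp. We share with [6] the Sard-type idea of comparing distances between exceptional points with differences of their parameters, but we use capacity in place of free boundary regularity.

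## 2. State equation

**2.1. A Lipschitz estimate.** Each control has a unique state, which lies in $W^{2,q}(\Omega)$ for all finite $q$ (see [2, Proposition 2.1] and [16]). Almost everywhere, $Ay$ equals one of $f$, $A\varphi$ and $A\psi$. Hence

$$\|Ay\|_{L^\infty}+\|\xi\|_{L^\infty}\le C\tag{2.1}$$

uniformly in the control. Let $G$ be the inverse of $A$ with zero boundary values. It maps $L^p(\Omega)$ continuously into $C(\overline\Omega)$.

LEMMA 2.1. *Let $y,\tilde y$ be the states of $u,\tilde u$. Let $h$ be either $f(\cdot,y,\tilde u)-f(\cdot,y,u)$ or $f(\cdot,\tilde y,\tilde u)-f(\cdot,y,u)$. Then $A(\tilde y-y)^\pm\le|h|$ weakly, and*

$$|\tilde y-y|\le G|h|,\qquad \|\tilde y-y\|_{H_0^1}+\|\tilde y-y\|_{L^\infty}\le C\|h\|_{L^p}.$$

PROOF. On $\{\tilde y>y\}$ we have $\tilde\xi\le0\le\xi$. Since $f_y\le0$, it follows that $A(\tilde y-y)\le h$ there. The reverse inequality holds on $\{\tilde y<y\}$. Kato's inequality gives the first assertion. The maximum principle and testing with $(\tilde y-y)^\pm$ give the others. ∎

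**2.2. The derivative in the energy space.** Fix a Lipschitz arc with states $y_t$ and reactions $\xi_t$. Write

$$g_t=f(\cdot,y_t,u_t),\qquad j(t)=J(u_t).$$

Let $\Lambda_t^-=\{y_t=\varphi\}$ and $\Lambda_t^+=\{y_t=\psi\}$. These are disjoint compact subsets of $\overline\Omega$, and their union is the contact set $\Lambda_t$.

By Lemma 2.1, the maps $t\mapsto y_t\in H_0^1$, $t\mapsto g_t\in L^p$ and $j$ are Lipschitz. Call $t\in(0,1)$ *regular* if all three are differentiable at $t$. The spaces are reflexive, so almost every $t$ is regular. For such a $t$, put

$$w_t=\dot y_t,\qquad q_s=\frac{y_s-y_t}{s-t},\qquad h_s=\frac{g_s-g_t}{s-t}.$$

Lemma 2.1 and passage to the limit give

$$Aq_s^\pm\le|h_s|,\quad |q_s|\le G|h_s|,\qquad Aw_t^\pm\le|\dot g_t|,\quad |w_t|\le G|\dot g_t|.\tag{2.2}$$

On $\Lambda_t^-$ we have $(s-t)q_s\ge0$, and on $\Lambda_t^+$ the reverse. Convergence in $H_0^1$ implies quasi-everywhere convergence along subsequences. Letting $s\to t$ from both sides, we find that $w_t=0$ quasi-everywhere on $\Lambda_t$. Also, $Aq_s=h_s$ on any given open set compactly contained in $\Omega\setminus\Lambda_t$ when $s$ is near $t$. Thus

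$$w_t\in H_0^1(\Omega\setminus\Lambda_t),\qquad Aw_t=\dot g_t\ \text{ in }\Omega\setminus\Lambda_t.\tag{2.3}$$

We always use the representative of $w_t$ that is continuous on $\Omega\setminus\Lambda_t$ and zero on $\Lambda_t\cup\partial\Omega$. By (2.2), all its discontinuities lie in $\Lambda_t\cap\Omega$.

LEMMA 2.2. *If $t$ is regular and $w_t$ is continuous at $x\in\overline\Omega$, then $q_s(x')\to w_t(x)$ as $(s,x')\to(t,x)$. Consequently, $q_s\to w_t$ uniformly on every compact set of continuity points of $w_t$.*

PROOF. For $x\in\partial\Omega$ use (2.2), and for $x\in\Omega\setminus\Lambda_t$ use interior estimates. For $x\in\Lambda_t\cap\Omega$, the local bound for subsolutions [8, Theorem 8.17] gives

$$\limsup_{s\to t}\sup_{B(x,r)}|q_s|\le Cr^{-n/2}\|w_t\|_{L^2(B(x,2r))}+Cr^{2-n/p}\|\dot g_t\|_{L^p}.$$

The right-hand side tends to zero with $r$. ∎

**2.3. A one-sided estimate.** The next lemma is a local form of the well-known pointwise convexity of the unilateral problem (see [13, Lemma 2.11]).

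LEMMA 2.3. *Let $t$ be regular, and let $\mathcal O\subset\mathbb R^n$ be an open neighbourhood of $\Lambda_t^-$ whose closure misses $\Lambda_t^+$. For $s>t$ near $t$,*

$$w_t\le\frac{y_s-\varphi}{s-t}+\varepsilon(s)\quad\text{a.e. in }\mathcal O\cap\Omega,\tag{2.4}$$

*where $\varepsilon(s)\to0$ as $s\downarrow t$.*

PROOF. Let $t<s'<s$, with $s$ so close to $t$ that $y_s<\psi$ in $\mathcal O\cap\Omega$. Then $\xi_t,\xi_s\ge0$ there. Put $e=q_{s'}-q_s$. Where $e>0$, the value of $y_{s'}$ exceeds a convex combination of $y_t$ and $y_s$, so $y_{s'}>\varphi$ and $\xi_{s'}\le0$. Hence, a.e. on $\mathcal O\cap\{e>0\}$,

$$Ae=h_{s'}-h_s+\frac{\xi_{s'}}{s'-t}-\frac{\xi_s}{s-t}-\Big(\frac1{s'-t}-\frac1{s-t}\Big)\xi_t\le|h_{s'}-h_s|.$$

Since $e=0$ on $\partial\Omega$, the maximum principle yields

$$e\le\sup_{\partial\mathcal O\cap\overline\Omega}e^++G|h_{s'}-h_s|\quad\text{in }\mathcal O\cap\Omega,$$

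where the supremum over an empty set is zero. By Lemma 2.2, the right-hand side is at most some $\varepsilon(s)\to0$, uniformly in $s'$. Now let $s'\downarrow t$ and use $y_t\ge\varphi$. ∎

## 3. Differentiability along arcs

The two positive results are as follows.

THEOREM 3.1. *Let $n\le4$, and let $(u_t)$ be a Lipschitz arc. For almost every $t$, the solution $w_t$ of (2.3), extended by zero, is continuous on $\overline\Omega$, and*

$$\|y_s-y_t-(s-t)w_t\|_{C(\overline\Omega)}=o(|s-t|)\quad\text{as }s\to t.$$

THEOREM 3.2. *Let $n\le4$, or let* (H₆) *hold. Along any Lipschitz arc, for almost every $t$,*

$$j'(t)=L_y(x,y_t(x))\,w_t(x)\quad\text{at every peak point }x\text{ of }y_t.\tag{3.1}$$

*In particular, $j'(t)=0$ for almost every $t$ at which some peak point is a contact point.*

The proofs use Newtonian potential theory (see [11]) in $\mathbb R^N$, where $N=\max\{n,4\}$. If $n<4$, we regard $\mathbb R^n$ as a coordinate subspace of $\mathbb R^4$. For a bounded set $S$, define the Wiener integral

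$$W(S,x)=\int_0^\infty \operatorname{cap}(S\cap B(x,r))\,r^{1-N}\,dr.$$

For compact $Z$, let $\pi_Z$ be its capacitary potential, so that $\operatorname{cap}Z=\|\nabla\pi_Z\|_{L^2}^2$. The capacitary measure gives a ball $B$ mass at most $\operatorname{cap}(Z\cap B)$. Therefore

$$\pi_Z(x)\le C_NW(Z,x).\tag{3.2}$$

We also use Wiener's criterion in the following form (see [9, Chapter 7] and [10]). Let $P$ be a weak supersolution of a uniformly elliptic divergence-form equation near $x$, represented by its essential lower limit at every point. If $P\ge P(x)+\delta$ on $S$ near $x$, for some $\delta>0$, then $W(S,x)<\infty$.

Given $E\subset\mathbb R$ and points $x_t\in\mathbb R^N$ for $t\in E$, set

$$S(t,\kappa)=B(x_t,\kappa)\cap\bigcup_{s\in E,\ 0<s-t<\kappa}B\big(x_s,\kappa\sqrt{s-t}\big),$$

where the balls are open and lie in $\mathbb R^N$.

LEMMA 3.3. *Let $E$ be a set of regular parameters. Suppose that, for each $t\in E$,*

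$$x_t\in\Lambda_t^-\cap\Omega,\qquad c_t:=\limsup_{x\to x_t}w_t(x)>0.\tag{3.3}$$

*Then for each $t\in E$ there is a $\kappa>0$ such that $W(S(t,\kappa),x_t)<\infty$.*

PROOF. We first work with balls in $\mathbb R^n$. Fix $t$, and take $\mathcal O$ as in Lemma 2.3. If $\kappa$ is small, each ball $B(x_s,\kappa\sqrt{s-t})$ that contributes to $S(t,\kappa)$ lies in $\mathcal O\cap\Omega$, together with its fourfold dilate.

The function $y_s-\varphi$ is nonnegative and vanishes at $x_s$, and $|A(y_s-\varphi)|\le C$ by (2.1) and (H₅). Harnack's inequality [8, Theorems 8.17 and 8.18] gives $y_s-\varphi\le C\kappa^2(s-t)$ on that ball. By (2.4), $w_t\le c_t/2$ a.e. on $S(t,\kappa)$ once $\kappa$ is small enough.

By (2.2), $P=G|\dot g_t|-w_t^+$ is a weak supersolution. Since $w_t$ is continuous wherever it is nonzero, $c_t$ is also its essential upper limit at $x_t$. Thus the regularised representative of $P$ satisfies

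$$P(x_t)=(G|\dot g_t|)(x_t)-c_t,\qquad P\ge G|\dot g_t|-c_t/2\quad\text{on }S(t,\kappa).$$

As $G|\dot g_t|$ is continuous, Wiener's criterion applies. If $n<4$, apply it to $P$ regarded as a function on $\mathbb R^4$ independent of the new variables $x''$. This function is a supersolution for $A-\Delta_{x''}$, and the four-dimensional set $S(t,\kappa)$ projects into the $n$-dimensional one. ∎

The dimension enters through the next lemma. We write $m$ for Lebesgue measure on $\mathbb R$.

LEMMA 3.4. *Let $E\subset\mathbb R$ and $x_t\in\mathbb R^N$, $t\in E$, be arbitrary. Suppose that for each $t\in E$ there is a $\kappa>0$ with $W(S(t,\kappa),x_t)<\infty$. If $N\ge5$, suppose also that*

$$|s-t|\le C|x_s-x_t|^\beta\quad\forall s,t\in E,\quad\text{for some }\beta>N-2.\tag{3.4}$$

*Then $m(E)=0$.*

PROOF. *Step 1: reduction to a compact set.* By dominated convergence, $W(S(t,\kappa),x_t)\to0$ as $\kappa\to0$. Split $E$ into countably many pieces, on each of which a single $\kappa$ makes this integral at most $1/(2C_N)$. Split further so that $|s-t|<\min\{\kappa,1/4\}$ and $|x_s-x_t|<\kappa/2$ within each piece. It suffices to treat one piece, which we again call $E$. For this piece, $S(t,\kappa)$ is the full union of the balls with $s>t$.

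Let $\Gamma$ be the closure of $\{(t,x_t)\mid t\in E\}$, and put

$$S_t=\bigcup_{(s,x')\in\Gamma,\ s>t}B\big(x',\kappa\sqrt{s-t}\big).$$

If $t_k\in E$ and $(t_k,x_{t_k})\to(t,x)$, then each compact subset of $S_t\cap B(x,r)$ lies in $S(t_k,\kappa)\cap B(x_{t_k},r)$ for large $k$. Inner regularity of capacity and Fatou's lemma give

$$W(S_t,x)\le\frac1{2C_N}\qquad\forall(t,x)\in\Gamma.\tag{3.5}$$

In particular, $x\notin S_t$. Now replace $E$ by its closure, and let $x_t$ be the lexicographically least point with $(t,x_t)\in\Gamma$. This selection is Borel, and (3.4) persists when it was assumed.

*Step 2: finite energy.* We claim that

$$\int_E\int_E|x_s-x_t|^{2-N}\,ds\,dt<\infty.\tag{3.6}$$

For $N\ge5$ this follows from (3.4). Let $N=4$. Suppose that $s>t$ and $|x_s-x_t|<r/2$. The ball $B(x_s,\kappa\sqrt{s-t})$ misses $x_t$, so it lies in $S_t\cap B(x_t,r)$. In $\mathbb R^4$ its capacity is a fixed multiple of $s-t$. Hence

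$$m\{s\in E\mid s>t,\ |x_s-x_t|<r/2\}\le C\operatorname{cap}(S_t\cap B(x_t,r)).$$

Multiply by $r^{-3}$ and integrate in $r$. By (3.5), $\int_{E\cap(t,\infty)}|x_s-x_t|^{-2}\,ds\le C$, and (3.6) follows by symmetry.

*Step 3: summation of capacities.* Given $\delta>0$, choose disjoint closed intervals $I_1<\dots<I_k$, of length at most $\delta$, that cover at least half the measure of $E$. Put

$$\Sigma_i=\{x\mid (t,x)\in\Gamma\text{ for some }t\in I_i\},\qquad Z_i=\Sigma_i\cup\dots\cup\Sigma_k,\qquad Z_{k+1}=\emptyset,$$

and write $\pi_i=\pi_{Z_i}$. If $t\in I_i$, then $Z_{i+1}\subset S_t$. Thus (3.2) and (3.5) give $\pi_{i+1}\le1/2$ on $\Sigma_i$. On the other hand, $\pi_i=1$ quasi-everywhere on $Z_i$. This last fact also implies

$$\|\nabla(\pi_i-\pi_{i+1})\|_{L^2}^2=\operatorname{cap}Z_i-\operatorname{cap}Z_{i+1}.$$

Let $\nu_i$ be the image of $m|_{E\cap I_i}$ under $t\mapsto x_t$. By (3.6), its energy $\mathcal E_i=\iint|x-x'|^{2-N}d\nu_i\,d\nu_i$ is finite, so it does not charge sets of zero capacity. Therefore

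$$\tfrac12m(E\cap I_i)\le\int(\pi_i-\pi_{i+1})\,d\nu_i\le C(\operatorname{cap}Z_i-\operatorname{cap}Z_{i+1})^{1/2}\mathcal E_i^{1/2}.$$

Summing and using the Cauchy–Schwarz inequality, we obtain

$$m(E)^2\le C\operatorname{cap}(Z_1)\iint_{s,t\in E,\ |s-t|\le\delta}|x_s-x_t|^{2-N}\,ds\,dt.$$

The sets $Z_1$ lie in a fixed ball, and the integral tends to zero with $\delta$ by (3.6). ∎

PROOF OF THEOREM 3.1. By Lemma 2.2, it suffices to show that $w_t$ is continuous for almost every regular $t$. At a discontinuity, the state touches one of the two obstacles, and either $w_t$ or $-w_t$ has a positive upper limit. Reversing the arc changes the sign of $w_t$. Replacing $(y,\varphi,\psi,f)$ by $(-y,-\psi,-\varphi,-f(x,-y,u))$ exchanges the obstacles. Each of the four cases therefore reduces to (3.3), and Lemmas 3.3 and 3.4 show that it occurs only for a null set of $t$. ∎

PROOF OF THEOREM 3.2. Let $t$ be regular and $x$ a peak point of $y_t$. The function $s\mapsto j(s)-L(x,y_s(x))$ is nonnegative and vanishes at $t$. If $w_t$ is continuous at $x$, Lemma 2.2 gives (3.1) at $x$. This settles the case $n\le4$.

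Assume (H₆). At a discontinuity $w_t$ has the value zero, so (3.1) holds there if $j'(t)=0$. It remains to consider the set $E$ of regular $t$ for which $j'(t)\ne0$ and $w_t$ is discontinuous at some peak point $x_t$. As before, we may assume (3.3).

Put $\ell(x)=L(x,\varphi(x))$. At the interior point $x_t$ we have $y_t=\varphi$ and $\nabla y_t=\nabla\varphi$. Since $x_t$ is a peak point,

$$\ell(x_t)=j(t),\qquad \nabla\ell(x_t)=0.$$

By Norton's extension of Morse's lemma [14], the critical set of a $C^{k,\gamma}$ function $\ell$ is a countable union of sets on each of which $|\ell(x)-\ell(x')|\le C|x-x'|^{k+\gamma}$, with $C$ depending on the set. As $j'\ne0$ on $E$, we can therefore split $E$ into countably many pieces on which

$$|s-t|\le C|j(s)-j(t)|\le C'|x_s-x_t|^{n-2+\gamma}.$$

Each piece is null by Lemmas 3.3 and 3.4. ∎

## 4. Examples

Write $B_r=B(0,r)$. Throughout this section $n\ge2$ and

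$$\Omega=B_1,\quad A=-\Delta,\quad f=u,\quad \varphi=0,\quad\psi=1,\quad U=[-M,M],\quad L=|y-y_d(x)|^2.\tag{4.1}$$

The controls will form a segment $u_t=t-b$, $0\le t\le1$, with $b\in L^\infty(\Omega)$. The bound $M$ is any number greater than $1+\|b\|_{L^\infty}$. Put $c=1/(8n)$.

THEOREM 4.1. *Let $n\ge5$ and $0<\gamma<1$. There is a $b\in L^\infty(\Omega)$ with the following properties.*

(i) *The map $t\mapsto y_t\in C(\overline\Omega)$ has no one-sided derivative at any point of $[0,1]$.*

(ii) *For every nonincreasing 1-Lipschitz function $F:[0,1]\to(0,\infty)$, there is a target $y_d\in C^{n-3,\gamma}(\overline\Omega)$ such that*

$$J(u_t)=(1+cF(t))^2\qquad\forall t\in[0,1],$$

*and every $y_t$ has a peak point in its contact set.*

(iii) *For this target, if $F$ is constant near $t\in(0,1)$, then $u_t$ minimises $J$ in an $L^1$-neighbourhood of itself in $\mathscr U$.*

With $F(t)=2-t$, formula (3.1) fails at every $t$. The next example shows that the exceptional parameters in Section 3 cannot be removed, even by using one-sided derivatives.

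THEOREM 4.2. *For every $n\ge2$, there are $b\in L^\infty(\Omega)$ and $y_d\in C^\infty(\overline\Omega)$ such that $t\mapsto J(u_t)$ has no right derivative at $0$.*

**4.1. Prescribing the contact.** Integration in time turns a Hele-Shaw flow into an obstacle problem [5]. We use this transformation in reverse, prescribing the moving sets and then finding the control.

Let $0<\kappa\le1/4$, and let $\Gamma\subset[0,1]\times\overline B_{1/4}$ be nonempty and compact. For $0\le t\le1$ define

$$T(x)=\max_{(s,a)\in\Gamma}\big(s-\kappa^{-2}|x-a|^2\big),\qquad D_t=\{T\ge t\}=\bigcup_{(s,a)\in\Gamma,\ s\ge t}\overline B\big(a,\kappa\sqrt{s-t}\big).$$

Let $\omega_t\in H_0^1(\Omega\setminus D_t)$ solve $-\Delta\omega_t=1$, and extend it by zero. These functions increase with $t$, and $0\le\omega_t\le(1-|x|^2)/(2n)$.

PROPOSITION 4.3. *There is a $b\in L^\infty(\Omega)$ such that the state of $u_t=t-b$ is $y_t=\int_0^t\omega_s\,ds$. This state vanishes at every point of $D_t$.*

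PROOF. The distribution $\mu_s=1+\Delta\omega_s$ is a nonnegative measure supported in $D_s$. Put

$$V=\int_0^1\omega_s\,ds,\qquad b=1+\Delta V=\int_0^1\mu_s\,ds\ge0.$$

The main point is that $b$ is bounded.

If $\overline B(a,R)\subset D_s$, with $|a|\le1/4$ and $0<R\le1/4$, a radial barrier on the annulus $R<|x-a|<2R$ gives

$$\omega_s(x)\le C\,\frac{(|x-a|-R)^+}{R}\quad\text{in }\Omega.\tag{4.2}$$

Fix $B=B(x,r)$ with closure in $\Omega$. Let $\beta(s)=\sup_B\omega_s$ for $s\in[0,1]$, and let $\beta(s)=0$ otherwise. If $s>\max_{\overline B}T$, then $\omega_s$ is superharmonic in $B$. If $s<\min_{\overline B}T$, it vanishes there. Hence

$$\frac1{|B|}\int_BV-V(x)\le\int_{\min_{\overline B}T}^{\max_{\overline B}T}\beta(s)\,ds.\tag{4.3}$$

Let $z(\lambda)$ be a unit-speed segment in $\overline B$ from a minimum point of $T$ to a maximum point, and let $\phi=T\circ z$. Suppose that the Lipschitz function $\phi$ is differentiable at $\lambda$, with $\phi(\lambda)=s\in[0,1]$. Choose a pair $(s',a)$ attaining the maximum that defines $T(z(\lambda))$, and put $R=|z(\lambda)-a|$.

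The corresponding paraboloid touches $T$ from below, so $|\phi'(\lambda)|\le2R/\kappa^2$. Also $\overline B(a,R)\subset D_s$, so (4.2) gives $\beta(s)\le Cr/R$ when $R>0$. In all cases,

$$\beta(\phi(\lambda))\,|\phi'(\lambda)|\le Cr/\kappa^2.$$

The segment has length at most $2r$. By a change of variables, the right-hand side of (4.3) is at most $Cr^2/\kappa^2$. Dividing by $r^2$ and letting $r\to0$ in the sense of distributions, we get $\Delta V\le C/\kappa^2$. Thus $b\in L^\infty(\Omega)$.

Now $\xi_t=\int_t^1\mu_s\,ds$ satisfies $0\le\xi_t\le b$ and is supported in $D_t$. The function $y_t=\int_0^t\omega_s\,ds$ vanishes a.e. on $D_t$, and

$$-\Delta y_t=t-b+\xi_t,\qquad 0\le y_t\le1/4.$$

It is therefore the state of $t-b$. Finally, $D_t$ lies in the interior of $D_s$ for $s<t$, and $0\le y_t\le y_s+t-s$. Hence the continuous representative of $y_t$ vanishes on all of $D_t$. ∎

We shall use one lower bound. If $P\ge0$ is Lipschitz and superharmonic in $\Omega$, and $P\ge1$ on $D_t$, then $\omega_t\ge(1-|x|^2-P)/(2n)$ by comparison. In particular,

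$$x\in B_{3/4},\quad P(x)\le1/8\quad\Longrightarrow\quad\omega_t(x)\ge c.\tag{4.4}$$

**4.2. Dimensions five and higher.** We use a Cantor set carrying a very flat function, in the manner of Whitney [17]. Its dimension $\alpha$ must exceed $2$, so that the balls forming $D_t$ are small compared with the pieces of the set. It must also be less than $n-2$, so that these balls have small total capacity.

PROOF OF THEOREM 4.1. Put

$$\alpha=n-3+\gamma\in(2,n-2),\qquad Q=2^n,\qquad\rho=Q^{-1/\alpha}<1/2.$$

Let $v_0,\dots,v_{Q-1}$ enumerate $\{0,1\}^n$. To each sequence of digits $i_k\in\{0,\dots,Q-1\}$ associate

$$a=\frac1{8\sqrt n}\sum_{k\ge1}\rho^{k-1}v_{i_k},\qquad\theta(a)=\sum_{k\ge1}i_kQ^{-k}.$$

These points form a compact set $\Sigma\subset\overline B_{1/4}$. If the digits of $a$ and $a'$ first differ at place $k+1$, then

$$c_0\rho^k\le|a-a'|\le\rho^k,\qquad|\theta(a)-\theta(a')|\le\rho^{\alpha k},\tag{4.5}$$

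with $c_0>0$. Thus $\theta$ maps $\Sigma$ onto $[0,1]$, and $|\theta(a)-\theta(a')|\le C|a-a'|^\alpha$.

Apply Proposition 4.3 with $\Gamma=\{(\theta(a),a)\mid a\in\Sigma\}$ and with $\kappa$ to be chosen. Then

$$y_t(a)=0\qquad\text{for }a\in\Sigma,\ t\le\theta(a).\tag{4.6}$$

Let $\sigma(x)$ be the largest value of $\theta$ at a point of $\Sigma$ nearest to $x$. This function is upper semicontinuous. We claim that, for small $\kappa$,

$$y_t(x)-y_s(x)\ge c(t-s)\qquad\text{for }x\in B_{3/4},\ \sigma(x)\le s\le t\le1.\tag{4.7}$$

Fix $x\in B_{3/4}$ and $t>\sigma(x)$, and let $a\in\Sigma$ be nearest to $x$. Let $\Sigma_k$ consist of the points whose digits first differ from those of $a$ at place $k+1$. For $a'\in\Sigma_k$,

$$|a'-x|\ge\tfrac12|a'-a|\ge\tfrac12c_0\rho^k,\qquad\theta(a')-t\le\rho^{\alpha k}.$$

Only finitely many $\Sigma_k$ contain points with $\theta\ge t$.

Put $r_k=\kappa\rho^{\alpha k/2}\le\kappa\rho^k$. Group the points of $\Sigma_k$ by their first $l$ digits, where $l$ is least with $\rho^l\le r_k$. This covers $\Sigma_k$ by at most $Q(\rho^k/r_k)^\alpha$ closed balls of radius $r_k$ with centres $a_{ki}\in\Sigma_k$. The doubled balls, for the finitely many relevant $k$, cover $D_t$. The finite sum

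$$P(z)=\sum_{k,i}\min\Big\{1,\Big(\frac{2r_k}{|z-a_{ki}|}\Big)^{n-2}\Big\}$$

is superharmonic and at least $1$ on $D_t$. Moreover,

$$P(x)\le C\sum_{k\ge0}\Big(\frac{r_k}{\rho^k}\Big)^{n-2-\alpha}=C\kappa^{n-2-\alpha}\sum_{k\ge0}\rho^{k(\alpha/2-1)(n-2-\alpha)}.$$

Since $2<\alpha<n-2$, we can fix $\kappa$, independently of $x$ and $t$, so that this is at most $1/8$. Then $\omega_t(x)\ge c$ by (4.4). Integration gives the inequality in (4.7) a.e. on the open set $B_{3/4}\cap\{\sigma<s\}$. Continuity in $x$, and then in $s$, proves the claim.

(i) For $t<1$, choose a base-$Q$ expansion of $t$ with infinitely many digits below $Q-1$, and let $a$ be the corresponding point. Raising a remote digit gives points $a_k\to a$ with $\theta(a_k)>t$. By (4.6) and (4.7), a right derivative would vanish at every $a_k$ and be at least $c$ at $a$. It could not be continuous.

For $t>0$, choose an expansion with infinitely many nonzero digits, and lower a remote digit. A left derivative would be at least $c$ at the resulting points $a_k$ and zero at their limit. This is again impossible.

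(ii) Let $d=\operatorname{dist}(\cdot,\Sigma)$, and let $\{\chi_i\}$ be a Whitney partition of unity on $\mathbb R^n\setminus\Sigma$ [15, Chapter VI]. Define

$$H=\sum_i\Big(\inf_{\operatorname{supp}\chi_i}F\circ\sigma\Big)\chi_i\quad\text{off }\Sigma,\qquad H=F\circ\theta\quad\text{on }\Sigma.$$

Then $0<H\le F\circ\sigma$. By (4.5), the oscillation of $F\circ\sigma$ on $\operatorname{supp}\chi_i$ is at most $Cd^\alpha$. Hence, off $\Sigma$,

$$|H-F\circ\sigma|\le Cd^\alpha,\qquad|D^kH|\le C_kd^{\alpha-k}\quad(k\ge1).$$

In particular, $|H(x)-H(a)|\le C|x-a|^\alpha$ for $a\in\Sigma$. As in Whitney's extension theorem, these bounds give $H\in C^{n-3,\gamma}$, with derivatives vanishing on $\Sigma$.

Take $\eta\in C_c^\infty(B_{3/4})$ with $0\le\eta\le1$ and $\eta=1$ on $B_{1/2}$, and set $y_d=1+c\eta H$. Then $y_d-y_t>0$ everywhere, and $y_d-y_t\le1$ outside $B_{3/4}$. In $B_{3/4}$, (4.7) gives

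$$y_d-y_t\le1+cF(\sigma)-c(t-\sigma)^+\le1+cF(t).$$

By (4.6), equality holds on $\theta^{-1}(t)$, which consists of contact points.

(iii) Choose $t<t'<t''<1$ such that $F$ is constant on a neighbourhood of $[t,t'']$, and choose $a\in\theta^{-1}(t'')$. A small ball $B$ about $a$ lies in $D_{t'}$, and $y_d=1+cF(t)$ in $B$. Since $y_{t'}=0$ in $B$, we have $u_{t'}=-\xi_{t'}\le0$ there. Hence $u_t\le t-t'<0$ a.e. in $B$.

Suppose that $u^k\in\mathscr U$, $u^k\to u_t$ in $L^1$ and $J(u^k)<J(u_t)$. The states $y^k$ must be positive throughout $B$. They converge uniformly to $y_t$, so for large $k$ they touch neither obstacle in $B$, and $-\Delta y^k=u^k$ there. In the limit, $u_t=-\Delta y_t=0$ in $B$, a contradiction. ∎

**4.3. Failure of directional differentiability.**

PROOF OF THEOREM 4.2. For $k\ge2$, put $a_k=(2^{-k},0,\dots,0)$ and $t_k=\exp(-4^k)$, so that $t_{k+1}=t_k^4$. Apply Proposition 4.3 with $\Gamma=\{(0,0)\}\cup\{(t_k,a_k)\mid k\ge2\}$. Write $x'=(x_1,x_2)$ and $r_i=\kappa\sqrt{t_i}$. The function

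$$P_k(x)=\sum_{i=2}^k\min\Big\{1,\frac{\log(2/|x'-a_i'|)}{\log(2/r_i)}\Big\}$$

is nonnegative and superharmonic in $\Omega$, and it is at least $1$ on $D_t$ for $t>t_{k+1}$. For $|x|\le\frac34\,2^{-k}$,

$$P_k(x)\le\sum_{i\ge2}\frac{(i+3)\log2}{\log(2/\kappa)+4^i/2}\le\frac18,$$

provided that $\kappa$ is small. By (4.4), $y_t\ge c(t-t_{k+1})$ on this ball.

Choose $y_d\in C^\infty$ radial and nonincreasing in $|x|$, equal to $1-t_k^2$ for $\frac34\,2^{-k}\le|x|\le2^{-k}$, and constant for $|x|\ge1/4$. This is possible because $t_k$ decays faster than every power of $2^{-k}$. Put $\delta(t)=J(u_t)^{1/2}=\max(y_d-y_t)$. Then $\delta(0)=1$. Since $y_{t_k}(a_k)=0$, and by the lower bound on $y_t$,

$$1-t_k^2\le\delta(t_k)\le1,\qquad\delta(t_k^3)\le1-\min\{t_k^2,\ c(t_k^3-t_k^4)\}.$$

The difference quotients of $\delta$ at $0$ tend to $0$ along $t_k$, and have upper limit at most $-c$ along $t_k^3$. Hence $\delta^2$ has no right derivative at $0$. ∎

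## 5. Necessary conditions

In this section $U$ is a compact interval and $f=f_0(x,y)+u$. Let $\mathscr S$ be the $L^1$-closure of the set of $L^\infty$-local minimisers of $J$ in $\mathscr U$. Membership of $\mathscr S$ is the strongest necessary condition for such local optimality that is preserved under $L^1$-limits.

THEOREM 5.1. (i) *If $n\le4$, or if* (H₆) *holds, then $J$ is constant on every Lipschitz arc contained in $\mathscr S$.*

(ii) *If $n\ge5$ and $0<\gamma<1$, there are data (4.1), with $y_d\in C^{n-3,\gamma}(\overline\Omega)$, for which $\mathscr S$ contains a segment on which $J$ is not constant. Every point of this segment is an $L^\infty$-limit of $L^1$-local minimisers.*

Part (i) requires the derivative in (3.1) to be stable when the base point moves. The state and the cost are defined for every $u\in L^p(\Omega)$, with $y\in W^{2,p}(\Omega)$ [16]. Lemma 2.1 remains valid, so $J$ is Lipschitz on $L^p(\Omega)$.

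LEMMA 5.2. *Let $t$ be a regular parameter at which (3.1) holds and $h=\dot u_t$ exists in $L^p$. Suppose that no peak point of $y_t$ lies in $\Lambda_t$. If $u^k\in\mathscr U$, $u^k\to u_t$ in $L^p$ and $0\ne\varepsilon_k\to0$, then*

$$\frac{J(u^k+\varepsilon_kh)-J(u^k)}{\varepsilon_k}\to j'(t).$$

PROOF. Put $e=-f_y(\cdot,y_t,u_t)\ge0$. The reaction is differentiable at $t$ in $H^{-1}$, and $(A+e)w_t=h+\dot\xi_t$. We first show that

$$\langle\dot\xi_t,z\rangle=0\qquad\text{whenever }z\in H_0^1(\Omega)\text{ and }z\xi_t=0\text{ a.e.}\tag{5.1}$$

Take a smooth $\zeta$ with values in $[0,1]$, equal to $1$ near $\Lambda_t^-$ and to $0$ near $\Lambda_t^+$. Let $z'$ be any of $\zeta z^\pm$ and $(1-\zeta)z^\pm$. The function $s\mapsto\int\xi_sz'\,dx$ has one sign near $t$ and vanishes at $t$. Its derivative at $t$ is therefore zero, which proves (5.1).

Let $(y^k,\xi^k)$ and $(\tilde y^k,\tilde\xi^k)$ correspond to $u^k$ and $u^k+\varepsilon_kh$. Put

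$$q^k=(\tilde y^k-y^k)/\varepsilon_k,\qquad\mu^k=(\tilde\xi^k-\xi^k)/\varepsilon_k.$$

Then $(A+e^k)q^k=h+\mu^k$, where $e^k\to e$ pointwise and boundedly. By Lemma 2.1 we may assume, along a subsequence, that $q^k\rightharpoonup q$ in $H_0^1$ and $\mu^k\rightharpoonup\mu$ in $H^{-1}$. We have $(A+e)q=h+\mu$. Both states converge uniformly to $y_t$, so $\mu$ vanishes in $\Omega\setminus\Lambda_t$. By (2.3), $\langle\mu,w_t\rangle=0$.

The signs in (1.1) give

$$-\langle\mu^k,q^k\rangle=|\varepsilon_k|^{-1}\int_\Omega(|\xi^k|+|\tilde\xi^k|)\,|q^k|\,dx.$$

Weak lower semicontinuity of the energy now yields $\langle\mu,q\rangle\le0$. Since the left-hand side is bounded, we also have $\xi^kq^k\to0$ in $L^1$. By (2.1), $\xi^k\to\xi_t$ weakly star in $L^\infty$, while $q^k\to q$ in $L^2$. Hence $\xi_tq=0$ a.e.

Applying (5.1) to $q$ and $w_t$, we obtain

$$\langle(A+e)(q-w_t),q-w_t\rangle=\langle\mu-\dot\xi_t,q-w_t\rangle=\langle\mu,q\rangle\le0.$$

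Thus $q=w_t$, and the whole sequence converges. Interior estimates, together with the bound $|q^k|\le G|h|$ near $\partial\Omega$, show that the convergence is uniform on compact subsets of $\overline\Omega\setminus\Lambda_t$.

Finally, $J(u^k+\varepsilon_kh)-J(u^k)$ lies between the values of $L(\cdot,\tilde y^k)-L(\cdot,y^k)$ at a peak point of $y^k$ and at a peak point of $\tilde y^k$. Such points accumulate only at peak points of $y_t$. After division by $\varepsilon_k$, both values tend to $j'(t)$ by (3.1). ∎

PROOF OF THEOREM 5.1. (i) Since $j$ is Lipschitz, it suffices to prove that $j'(t)=0$ at each regular $t$ where (3.1) holds and $h=\dot u_t$ exists. If a peak point of $y_t$ is a contact point, this follows from (3.1).

Otherwise, take $L^\infty$-local minimisers $u^k\to u_t$ in $L^1$, and hence in $L^p$. Fix $s\ne t$, and choose $\rho_k\downarrow0$ such that

$$J\big(u^k+\rho_k(u_s-u^k)\big)\ge J(u^k).$$

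Since $J$ is Lipschitz,

$$0\le\frac{J(u^k+\rho_k(s-t)h)-J(u^k)}{\rho_k}+C\|u_s-u^k-(s-t)h\|_{L^p}.$$

By Lemma 5.2,

$$0\le(s-t)j'(t)+C\|u_s-u_t-(s-t)h\|_{L^p}.$$

The last term is $o(|s-t|)$, and $s-t$ may have either sign. Hence $j'(t)=0$.

(ii) Let $Z\subset[0,1]$ be compact and nowhere dense, with $m(Z)>0$. Apply Theorem 4.1 with $F(t)=1+m(Z\cap[t,1])$. For $t$ in the dense set $(0,1)\setminus Z$, the control $u_t$ is an $L^1$-local minimiser. The whole segment therefore lies in $\mathscr S$, while $J(u_0)>J(u_1)$. ∎

REMARK 1. Part (ii) limits any strengthening of the Pontryagin principle [2, Theorem 5.1] when $n\ge5$. Suppose that the strengthened condition holds at all $L^1$-local minimisers and is preserved under uniform limits of controls. Then, for these data, it accepts a whole segment of controls whose costs fill an interval. By part (i), this obstruction is absent for $n\le4$.

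REMARK 2. Theorems 3.2, 4.1 and 5.1 identify $n-2$ as the critical order of smoothness for $n\ge5$, but they leave the endpoint $C^{n-2}$ undecided. The positive results do not cover obstacles that touch, and those about the cost do not cover functions $L$ that depend on the control.

## References

[1] C. Baiocchi and A. Capelo, *Variational and quasivariational inequalities* (Wiley, New York, 1984). (General background on integral transformations of free boundary problems.)

[2] Q. Chen, "Minimax control of an elliptic variational bilateral problem", *ANZIAM J.* **44** (2003) 539–559.

[3] C. Christof and G. Wachsmuth, "Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control", *SIAM J. Control Optim.* **61** (2023) 1162–1186.

[4] C. Christof and G. Wachsmuth, "Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems", preprint (2023).

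[5] C. M. Elliott and V. Janovský, "A variational inequality approach to Hele-Shaw flow with a moving boundary", *Proc. Roy. Soc. Edinburgh Sect. A* **88** (1981) 93–107.

[6] A. Figalli, X. Ros-Oton and J. Serra, "Generic regularity of free boundaries for the obstacle problem", *Publ. Math. Inst. Hautes Études Sci.* **132** (2020) 181–292.

[7] "Generic regularity for the classical obstacle problem in dimension six", preprint, arXiv:2612.20733 (2026).

[8] D. Gilbarg and N. S. Trudinger, *Elliptic partial differential equations of second order*, 2nd ed. (Springer, Berlin, 1983).

[9] J. Heinonen, T. Kilpeläinen and O. Martio, *Nonlinear potential theory of degenerate elliptic equations* (Oxford Univ. Press, Oxford, 1993).

[10] T. Kilpeläinen and J. Malý, "The Wiener test and potential estimates for quasilinear elliptic equations", *Acta Math.* **172** (1994) 137–161.

[11] N. S. Landkof, *Foundations of modern potential theory* (Springer, Berlin, 1972).

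[12] F. Mignot, "Contrôle dans les inéquations variationelles elliptiques", *J. Funct. Anal.* **22** (1976) 130–185.

[13] I. Neitzel and G. Wachsmuth, "First-order conditions for the optimal control of the obstacle problem with state constraints", arXiv:2012.15324.

[14] A. Norton, "A critical set with nonnull image has large Hausdorff dimension", *Trans. Amer. Math. Soc.* **296** (1986) 367–376.

[15] E. M. Stein, *Singular integrals and differentiability properties of functions* (Princeton Univ. Press, Princeton, NJ, 1970).

[16] G. M. Troianiello, *Elliptic differential equations and obstacle problems* (Plenum Press, New York, 1987).

[17] H. Whitney, "A function not constant on a connected set of critical points", *Duke Math. J.* **1** (1935) 514–517.

[18] J. Yong, "Necessary conditions for minimax control problems of second order elliptic partial differential equations", *Kodai Math. J.* **16** (1993) 469–486.
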